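# The DiscQuant Objective Generalizes: A Uniform Bound for Rounding Neural Network Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent rounding fits a quantized model to $m$ calibration samples, with $m$ far below the number $n$ of weights. Chee et al. showed that if the gradient covariance has eigenvalues $O(k^{-\alpha})$, a random walk rounds all but $O(m)$ weights with squared first-order error $O(m^{-\min\{1/2,\alpha-1\}}\log^2 n)$ on unseen data. Their practical method, DiscQuant, instead minimizes a calibration loss plus a linear term, and their theorem does not cover it.

We prove that the linear term is a statistical regularizer. Suppose that the grid or the rounding thresholds are randomly shifted. With probability $1-e^{-\Omega(m)}$, the quadratic DiscQuant objective then bounds the population error of *all points of the hypercube simultaneously*, with no dependence on $n$. Its minimizers leave at most $m$ weights unrounded and attain the optimal error $O(m^{1-\alpha})$ for every $\alpha>1$. No fourth moment is needed. We also give a *deterministic* polynomial time algorithm with the same rate for arbitrary weights, once $m\gtrsim\log n$.

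## 1 Introduction

Post training quantization moves the weights of a trained network onto a coarse grid. Once the grid is fixed, one must decide for each weight whether it goes up or down. These $n$ decisions are made from only $m\ll n$ samples, so there is ample room to overfit.

We work in the model of Chee et al. [CBH+25]. After rescaling, the original weights are a point $y\in[0,1]^n$ and the roundings are the corners of the cube. On a sample with loss gradient $g$, moving from $y$ to $x$ changes the loss by $\langle g,x-y\rangle$ to first order. For independent gradients $g_1,\dots,g_m\sim\mathcal D$, put
$$\mathrm{err}(x)=\mathbb E_{g\sim\mathcal D}\langle g,x-y\rangle^2,\qquad \widehat{\mathrm{err}}(x)=\frac1m\sum_{j=1}^m\langle g_j,x-y\rangle^2 .$$
The points of the cube with $\widehat{\mathrm{err}}(x)=0$ form a polytope $K$. The main theorem of [CBH+25] bounds the error of one random point of $K$, the end of an iterated Lovett–Meka walk.

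That walk is too expensive for large models. DiscQuant instead runs projected gradient descent on a distillation loss plus a linear term. In the model above its objective is
$$\min_{x\in[0,1]^n}\ \widehat{\mathrm{err}}(x)+\rho\langle c,x\rangle ,\tag{$P_\rho$}$$
with $c$ proportional to $c^*=\mathbf 1-2y$. We write $(P_0)$ for the linear program $\min_{x\in K}\langle c,x\rangle$. The linear term was introduced as a heuristic for reaching a vertex. But some vertices of $K$ have error growing linearly in $n$, so it matters which one is reached.

Let $\mathrm{cost}(x)$ be the amount by which $\langle c,x\rangle$ exceeds its minimum over the cube. We show that this one observable number controls overfitting.

**Theorem 1.1 (Informal).** *Let the gradient covariance have eigenvalues $O(k^{-\alpha})$, and let the grid or the rounding thresholds be randomly shifted. With probability $1-e^{-\Omega(m)}$,*
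$$\mathrm{err}(x)\ \lesssim\ \widehat{\mathrm{err}}(x)+m^{-\alpha}\,\mathrm{cost}(x)+m^{1-\alpha}\qquad\text{for all }x\in[0,1]^n .$$
*Moreover, the cheapest point of $K$ has expected cost at most $m/2$.*

Up to an additive constant, the right side is the objective of $(P_\rho)$ with $\rho=m^{-\alpha}$. Our contributions are as follows.

- **A uniform bound.** The guarantee extends from the output of one walk to the whole cube. It covers any optimizer, stopping rule or post-processing.
- **Guarantees for the DiscQuant objective.** Its minimizers improve on the earlier theorem in every row of the table below.
- **A deterministic algorithm.** Chee et al. expected a deterministic choice of vertex not to generalize. We give one that attains the optimal rate using $2m$ samples.

| | [CBH+25] | Theorem 3.4 |
|---|---|---|
| Points covered | output of a random walk | all of $[0,1]^n$ |
| Error of the output | $m^{-\min\{1/2,\alpha-1\}}\log^2n$ | $m^{1-\alpha}$ (optimal) |
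| Unrounded weights | $16m$ | $m$ |
| Failure probability | $0.01$ | $e^{-\Omega(m)}$ |
| Gradient assumption | fourth moments | small-ball condition |

## 2 Related Work

### 2.1 Quantization Grids

Shifting a grid by a known random offset is the classical subtractive dither [Sch64]. We need it only to analyze the unmodified vector $c^*$. On a fixed grid we randomize the thresholds instead.

### 2.2 Rounding

Besides [CBH+25], the closest work is the analysis of GPTQ by George and Saab [GS26]. They also compare population and empirical error uniformly. For data bounded by $R$, their additive term has order $R^2\log(n)\|x-y\|^2/m$. Since $\|x-y\|^2$ typically has order $n$ at every corner of the cube, this term is large when $m\ll n$. Our bound has $\mathrm{cost}(x)+m$ in place of $\|x-y\|^2$. Their second bound, for stochastic GPTQ, does not decay with $m$.

### 2.3 Discrepancy Theory and Random Linear Programs

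Several successors of the Lovett–Meka walk have dimension-free concentration [BG17, Ban19]. Such walks offer another route to a better rate, but their analysis concerns only the walk's own output. Eldan and Singh [ES18] showed that a Gaussian linear objective finds a partial coloring in a known convex body. In our problem the quadratic form to be controlled is unknown.

Dyer, Frieze and McDiarmid [DFM86] considered programs $\min\{\langle c,x\rangle:Ax=b,\ x\ge0\}$ with $m$ equations and independent uniform costs. They bounded the expected optimum by $m\|\hat x\|_\infty$ for any feasible $\hat x$. Theorem 3.3 is inspired by their inequality. It charges nothing for the $n$ upper bounds $x_i\le1$, and it lets the polytope move with $c$.

We also use Gaussian linearization of quadratic forms [HKZ12], the small-ball method [KM15], and matrix multiplicative weights [AK07].

## 3 Connections to Random Linear Programs

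Let $\Sigma=\mathbb E[gg^T]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\hat\Sigma=\frac1m\sum_jg_jg_j^T$. As in [CBH+25], the grid spacings, uniform or not, are absorbed into $g$. Write $\mathrm{frac}(x)=\{i:0<x_i<1\}$. We treat two settings. In both, $c$ is independent of the samples.

- **(A) Fixed grid.** The point $y$ is arbitrary and $c=u-y$, where $u$ is uniform on $[0,1]^n$.
- **(B) Shifted grid.** The point $y$ is uniform on $[0,1]^n$ and $c=\frac12\mathbf 1-y=c^*/2$. This describes arbitrary weights on an unclipped uniform grid with an independent uniform offset in each coordinate. The offsets do not affect $\mathcal D$.

The proofs use only the following common property, with $p_i=y_i$ in (A) and $p_i=\frac12$ in (B):

> $(\star)$ The $c_i$ are independent, $c_i$ is uniform on $[-p_i,1-p_i]$, and $y_i\in[0,1]$ is a nonincreasing function of $c_i$ with mean $p_i$.

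The linear term is minimized over the cube by $x^0_i=\mathbb 1[c_i<0]$. This is stochastic rounding in (A) and round-to-nearest in (B). Define
$$\mathrm{cost}(x)=\langle c,x-x^0\rangle=\sum_i|c_i|\,|x_i-x_i^0|,\qquad D=\min_{x\in K}\mathrm{cost}(x).$$
The analysis splits into two questions.

**Question 3.1.** *How much cost must be paid to fit $m$ samples?*

**Question 3.2.** *How much can a point of small cost overfit?*

### 3.1 Bounding the Cost (Question 3.1)

A typical corner of the cube has cost of order $n$. Nevertheless each linear constraint costs at most $\frac12$ on average, however the constraints are arranged.

**Theorem 3.3.** *In both settings, for any fixed $g_1,\dots,g_m\in\mathbb R^n$, one has $\mathbb E_c[D]\le m/2$.*

The proof, in Appendix A.1, varies one $c_i$ at a time. It charges that coordinate's share of the optimum to the probability that $x_i$ is fractional.

### 3.2 Bounding Generalization Error (Question 3.2)

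To overfit, $x-y$ must correlate with a direction that the samples missed. A point of small cost differs from $x^0$ mostly on coordinates where $|c_i|$ is small. These coordinates form a random set, so they carry little of any fixed direction.

For $0<\eta\le1$, call $\mathcal D$ *$\eta$-spread* if
$$\mathbb E\min\{\langle g,\theta\rangle^2,1\}\ge\eta\quad\text{whenever }\theta^T\Sigma\theta=1.$$
Chee et al. assume that $\mathcal D$ is $\beta$-reasonable, meaning $\mathbb E\langle g,\theta\rangle^4\le\beta$ for such $\theta$. This implies that $\mathcal D$ is $\frac3{4\beta}$-spread: apply $\min\{s,1\}\ge s-s^2/4$ to $s=\langle g,\theta\rangle^2/\beta$.

The spectrum enters through any number $\gamma>0$ with
$$\sum_{k}\min\{\lambda_k,\gamma\}\le\frac{\eta^2}{512}\,\gamma m .\tag{1}$$
We can now state the main theorem, which is proved in Appendix A.

**Theorem 3.4.** *Let $\mathcal D$ be $\eta$-spread, let $m\ge1$, and let $\gamma$ satisfy (1). Put $\varepsilon_m=e^{-7m}+e^{-\max\{64,\eta^2m/8\}}<10^{-3}$. The following hold in both settings.*

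*(i) With probability at least $1-\varepsilon_m$, every $x\in[0,1]^n$ satisfies*
$$\mathrm{err}(x)\le\frac2\eta\,\widehat{\mathrm{err}}(x)+8\gamma\,\mathrm{cost}(x)+57\gamma m .\tag{2}$$

*(ii) With probability at least $0.99$, for all $\rho\in[0,\eta\gamma]$, every minimizer $x$ of $(P_\rho)$ has $|\mathrm{frac}(x)|\le m$ and $\mathrm{err}(x)\le537\gamma m$.*

*(iii) Redraw $c$ until $D\le m$, which takes at most two draws in expectation. Then with probability at least $1-2\varepsilon_m$, inequality (2) holds for all $x$, and the conclusion of (ii) holds with $65\gamma m$.*

*If $\lambda_k\le Lk^{-\alpha}$ for all $k$, where $\alpha>1$, one may take $\gamma=L\big(\frac{512\alpha}{(\alpha-1)\eta^2m}\big)^{\alpha}$. Then $\gamma m=O_{\alpha,\eta}(Lm^{1-\alpha})$.*

Setting (A) with $\rho=0$ and $L=\lambda_1$ contains the main theorem of [CBH+25]. For a general spectrum, (1) holds whenever
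$$\gamma m\ge1024\,\eta^{-2}\sum_{k>\eta^2m/1024}\lambda_k ,$$
so the error is governed by the tail of the spectrum.

## 4 Dithered DiscQuant: Algorithm

On a fixed grid, the only change to the linear term of DiscQuant is that the threshold $\frac12$ in $\frac12-y_i$ becomes a uniform random number.

> **Dithered DiscQuant**
>
> **Input:** $y\in[0,1]^n$, gradients $g_1,\dots,g_m$, and $\rho\ge0$.
>
> 1. Draw $u$ uniformly from $[0,1]^n$ and set $c=u-y$.
> 2. (Optional.) If $D>m$, return to step 1.
> 3. Output a minimizer of $(P_\rho)$.

With $\rho=0$ the algorithm solves a linear program with $m$ equations and needs no knowledge of $\eta$, $\alpha$ or $\Sigma$. Because (2) is uniform, it also covers the following departures from exact minimization.

- **Early stopping.** For $0<\rho\le\eta\gamma$, any point whose objective is within $\rho m$ of the optimum has error at most $\gamma(8D+65m)$.
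- **Finite precision.** In (A), perturb each $c_i$ by at most $1/n$. An optimal vertex of the perturbed program $(P_0)$ has true cost at most $D+1$. So $O(\log n)$ random bits per weight suffice.
- **Final rounding.** Rounding the coordinates of any $x$ to the nearest integer at most doubles its cost. Indeed, a coordinate can end up different from $x_i^0$ only if $|x_i-x_i^0|\ge\frac12$. Thus (2) bounds the error of the fully rounded model in terms of its measured calibration error.

A different algorithm, given in Appendix B, uses no randomness at all. For its running time we work in real arithmetic, with exponentials and symmetric eigendecompositions as primitives.

**Theorem 4.1.** *Let $\mathcal D$ be $\eta$-spread and let $\gamma$ satisfy (1). There is a deterministic polynomial time algorithm that takes $\eta$, any fixed $y\in[0,1]^n$ and $2m$ samples, and returns a vertex $x$ of the polytope $K$ of the first $m$ samples. In particular $|\mathrm{frac}(x)|\le m$. With probability at least $1-3n^2e^{-\eta^2m/32}$ over the samples,*
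$$\mathrm{err}(x)\le96\,\eta^{-2}\gamma m .$$

## 5 Tightness and Limitations

Both examples below are centered Gaussian, hence $3$-reasonable, and both have $\lambda_k\le k^{-\alpha}$.

**Proposition 5.1.**

*(a) For $n\ge2s$ there is an instance on which every $x$ with $|\mathrm{frac}(x)|\le s$ has $\mathrm{err}(x)\ge2^{-\alpha-2}s^{1-\alpha}$.*

*(b) If $2m$ divides $n$, there is an instance with $y=\frac14\mathbf 1$ on which, almost surely, every minimizer of $(P_\rho)$ with $c=c^*$ and any $\rho\ge0$ has $\mathrm{err}(x)\ge n(2m)^{-\alpha}/32$.*

*Proof.* (a) Take $\Sigma=\mathrm{diag}(k^{-\alpha})$ and $y=\frac12\mathbf 1$. At least $s$ of the first $2s$ coordinates are integral, and each contributes at least $\frac14(2s)^{-\alpha}$.

(b) Split $[n]$ into blocks $I_1,\dots,I_{2m}$ of size $N$. Let $g=(2m)^{-\alpha/2}N^{-1/2}\sum_k\xi_k\mathbf 1_{I_k}$ with $\xi$ standard Gaussian. Since $c^*=\frac12\mathbf 1$, the program depends only on the block averages $\bar x\in[0,1]^{2m}$.

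Almost surely, every set of $m+1$ blocks supports a vector orthogonal to the $m$ sampled vectors $\xi$ but not to $\mathbf 1$. If $m+1$ averages were fractional, moving along such a vector would improve the objective. Hence at least $m$ averages lie in $\{0,1\}$, and
$$\mathrm{err}(x)=(2m)^{-\alpha}N\sum_k(\bar x_k-\tfrac14)^2\ge(2m)^{-\alpha}Nm/16.\qquad\square$$

Part (a) shows that the rate $m^{1-\alpha}$ is optimal with $O(m)$ unrounded weights, even if $\Sigma$ is known. It also shows that rounding every weight cannot give vanishing error under these hypotheses.

Part (b) shows that $c^*$ can fail on an unshifted grid. It also gives a point of $K$ with error of order $nm^{-\alpha}$. Since every cost is at most $n$, the coefficient of $\mathrm{cost}(x)$ in (2) has the optimal order $m^{-\alpha}$.

Like the theorem of [CBH+25], our theorems concern the first-order error. Appendix C passes to the actual loss under an additional curvature assumption. We have not optimized constants, and we report no experiments.

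## A Rounding Weights via a Random Linear Objective

Throughout this appendix $(c,y)$ satisfies $(\star)$. We use Hoeffding's lemma and inequality, the bounded differences inequality, symmetrization and contraction in their standard forms [BLM13].

### A.1 The cost of linear constraints

**Lemma A.1.** *Let $W\subseteq\mathbb R^n$ be a fixed subspace of dimension $r$. Almost surely, every $x\in[0,1]^n$ that minimizes $\langle c,\cdot\rangle$ over $[0,1]^n\cap(x+W^\perp)$ has $|\mathrm{frac}(x)|\le r$.*

*Proof.* For each set $F$ of $r+1$ coordinates, fix a nonzero $h_F\in W^\perp$ supported on $F$. Since $c$ has a density, almost surely $\langle c,h_F\rangle\ne0$ for all $F$. If $F\subseteq\mathrm{frac}(x)$, a small step along $h_F$ or $-h_F$ stays in the cube and lowers $\langle c,x\rangle$. $\square$

We first prove a penalized form of Theorem 3.3, in which the dual variables are unique.

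**Theorem A.2.** *For any fixed positive semidefinite matrix $M$,*
$$\mathbb E\min_{x\in[0,1]^n}\Big[\tfrac12(x-y)^TM(x-y)+\mathrm{cost}(x)\Big]\le\tfrac12\,\mathrm{rank}(M).$$

*Proof.* Let $x$ be the minimizer of least norm, which is a measurable function of $c$. Put $v=x-y$ and $z=-Mv$. The gradient of the objective at $x$ is $c-z$, so
$$x_j>0\ \Rightarrow\ z_j\ge c_j,\qquad x_j<1\ \Rightarrow\ z_j\le c_j .\tag{3}$$
The optimal value is $\sum_iq_i$, where
$$q_i=c_i(x_i-x^0_i)-\tfrac12z_iv_i.$$
Fix $i$ and condition on all $c_j$ with $j\ne i$. This also fixes the corresponding $y_j$. We compare two values $c_i$ and $c_i'$, marking all quantities for the second with a prime.

**Claim I.** *If $v_i\le v_i'$, then $z_i\ge z_i'$.*

**Proof of Claim I.** For $j\ne i$ we have $v_j-v_j'=x_j-x_j'$. If $x_j>x_j'$, then (3) gives $z_j\ge c_j\ge z_j'$, and the case $x_j<x_j'$ is symmetric. Thus $(z_j-z_j')(v_j-v_j')\ge0$ for $j\ne i$, and
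$$(z_i-z_i')(v_i-v_i')\le\langle z-z',v-v'\rangle=-(v-v')^TM(v-v')\le0.$$
This settles the case $v_i<v_i'$. If $v_i=v_i'$, it forces $M(v-v')=0$, so $z=z'$. $\square$

**Claim II.** *There are numbers $-p_i\le a\le b\le1-p_i$, not depending on $c_i$, such that*

- *if $c_i<a$, then $x_i=1$ and $z_i\ge a$;*
- *if $a<c_i<b$, then $0<x_i<1$ and $z_i=c_i$;*
- *if $c_i>b$, then $x_i=0$ and $z_i\le b$.*

**Proof of Claim II.** Let $c_i<c_i'$, so that $y_i\ge y_i'$. By Claim I,
$$x_i\le x_i'\ \Rightarrow\ z_i\ge z_i'.\tag{4}$$
If $x_i<x_i'$, then (3) gives $z_i\le c_i<c_i'\le z_i'$, contradicting (4). So $x_i$ is nonincreasing in $c_i$. Let $a$ and $b$ separate the three, possibly empty, intervals on which $x_i$ is $1$, fractional and $0$.

The middle case follows from (3). For $c_i<c_i'<a$, (4) and (3) give $z_i\ge z_i'\ge c_i'$, and we let $c_i'\uparrow a$. For $b<c_i<c_i'$, they give $z_i'\le z_i\le c_i$, and we let $c_i\downarrow b$. $\square$

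**Claim III.** *One has $\mathbb E_{c_i}[q_i]\le\frac12(b-a)=\frac12\Pr_{c_i}[i\in\mathrm{frac}(x)]$.*

**Proof of Claim III.** Drop the index $i$. Let $\bar x=\mathbb 1[c<a]$ and
$$\bar q=c(\bar x-x^0)-\tfrac a2(\bar x-y).$$
By $(\star)$ we have $\mathbb E[c(\bar x-x^0)]=\int_0^as\,ds=a^2/2$ and $\mathbb E[\bar x-y]=(a+p)-p=a$. Hence $\mathbb E\bar q=0$. By Claim II,
$$q-\bar q=\begin{cases}-\frac12(z-a)(1-y)&\text{if }c<a,\\[2pt] \frac12cx+\frac12(c-a)y&\text{if }a<c<b,\\[2pt] \frac12(z-a)y&\text{if }c>b.\end{cases}$$
Using the bounds on $z$ and $cx\le1-p$, in all three cases
$$q-\bar q\le\tfrac12(b-a)\,y+\tfrac12(1-p)\,\mathbb 1[a<c<b].$$
The right side has mean $\frac12(b-a)p+\frac12(1-p)(b-a)=\frac12(b-a)$. $\square$

Remove the conditioning and sum over $i$. The expected optimum is at most $\frac12\mathbb E|\mathrm{frac}(x)|$. Lemma A.1 with $W=\mathrm{range}(M)$ finishes the proof. $\square$

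*Proof of Theorem 3.3.* Let $V_s$ be the minimum in Theorem A.2 for $M=s\hat\Sigma$, attained at $x_s$. Then $V_s$ is nonnegative, nondecreasing in $s$, and at most $D$. Therefore $\widehat{\mathrm{err}}(x_s)\le2D/s$. Any limit point of $x_s$ as $s\to\infty$ lies in $K$ and has cost at most $\lim_sV_s$. So $V_s\uparrow D$, and monotone convergence gives $\mathbb E D\le m/2$. $\square$

### A.2 Points of small cost

**Theorem A.3.** *Let $B$ be a fixed matrix with $0\preceq B\preceq\gamma I$, where $\gamma>0$, and let $t\ge0$. With probability at least $1-e^{-t}$, every $x\in[0,1]^n$ satisfies*
$$(x-y)^TB(x-y)\le4\,\mathrm{Tr}(B)+8\gamma\,(\mathrm{cost}(x)+t).$$

*Proof.* Fix $\theta\in\mathbb R^n$. Maximizing coordinate by coordinate gives
$$\Phi(\theta):=\max_{x\in[0,1]^n}\big[\langle\theta,x-y\rangle-\mathrm{cost}(x)\big]=\sum_i\phi_i,$$
where
$$\phi_i=(\theta_i-c_i)_+-(-c_i)_+-\theta_iy_i=\int_0^{\theta_i}\big(\mathbb 1[c_i<s]-y_i\big)\,ds .$$
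The $\phi_i$ are independent and $|\phi_i|\le|\theta_i|$. By $(\star)$, the integrand has mean $\Pr[c_i<s]-\Pr[c_i<0]$, which is at most $|s|$ in absolute value. So $\mathbb E\phi_i\le\theta_i^2/2$. Hoeffding's lemma gives $\mathbb Ee^{\phi_i}\le e^{\theta_i^2/2+(2\theta_i)^2/8}=e^{\theta_i^2}$, and hence
$$\mathbb E_c\,e^{\Phi(\theta)}\le e^{\|\theta\|^2}.$$

Now draw $\theta\sim N(0,B/(4\gamma))$ independently of $c$. For every $x$,
$$\exp\Big(\frac{(x-y)^TB(x-y)}{8\gamma}-\mathrm{cost}(x)\Big)=\mathbb E_\theta\,e^{\langle\theta,x-y\rangle-\mathrm{cost}(x)}\le\mathbb E_\theta\,e^{\Phi(\theta)}.$$
The last expression does not involve $x$. Its mean over $c$ is at most
$$\mathbb E_\theta\,e^{\|\theta\|^2}=\det\Big(I-\frac B{2\gamma}\Big)^{-1/2}\le e^{\mathrm{Tr}(B)/(2\gamma)},$$
because $-\ln(1-s)\le2s$ on $[0,\frac12]$. Apply Markov's inequality and take logarithms. $\square$

### A.3 The main theoretical result

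We need only a one-sided comparison of $\Sigma$ with $\hat\Sigma$. This avoids the $m^{-1/2}$ term in the two-sided trace norm estimate of [CBH+25].

**Proposition A.4.** *Let $\mathcal D$ be $\eta$-spread and let $\gamma$ satisfy (1). Let $B$ be the positive part of the symmetric matrix $\Sigma-\frac2\eta\hat\Sigma$, so that $\Sigma\preceq\frac2\eta\hat\Sigma+B$. With probability at least $1-e^{-\max\{64,\eta^2m/8\}}$,*
$$B\preceq\gamma I\qquad\text{and}\qquad\mathrm{Tr}(B)\le\gamma m/512 .$$

The proposition is proved in Section A.4. We first deduce the theorem.

*Proof of Theorem 3.4.* (i) Condition on samples for which Proposition A.4 holds. Then $B$ is fixed, while $(c,y)$ still satisfies $(\star)$. We have
$$\mathrm{err}(x)\le\tfrac2\eta\widehat{\mathrm{err}}(x)+(x-y)^TB(x-y).$$
Theorem A.3 with $t=7m$ gives (2).

(ii) Apply Lemma A.1 with $W=\mathrm{span}(g_1,\dots,g_m)$. Almost surely, all minimizers for all $\rho\ge0$ have at most $m$ fractional coordinates.

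Let $x$ minimize $(P_\rho)$ with $0<\rho\le\eta\gamma$. Comparison with the cheapest point of $K$ gives $\widehat{\mathrm{err}}(x)+\rho\,\mathrm{cost}(x)\le\rho D$. Since $2/\eta\le8\gamma/\rho$,
$$\tfrac2\eta\widehat{\mathrm{err}}(x)+8\gamma\,\mathrm{cost}(x)\le8\gamma D.$$
For $\rho=0$ this holds with equality. So (2) yields
$$\mathrm{err}(x)\le\gamma(8D+57m).\tag{5}$$
By Theorem 3.3 and Markov's inequality, $D\le60m$ except with probability $1/120$. Finally, $1/120+\varepsilon_m<0.01$.

(iii) For any samples, Theorem 3.3 gives $\Pr_c[D\le m]\ge\frac12$. Conditioning $c$ on this event therefore at most doubles the probability that (2) fails, and it preserves almost sure events. Now use (5) with $D\le m$.

For the last assertion,
$$\sum_k\min\{\lambda_k,\gamma\}\le\int_0^\infty\min\{Ls^{-\alpha},\gamma\}\,ds=\frac{\alpha}{\alpha-1}\,\gamma\,(L/\gamma)^{1/\alpha}.$$
For the stated $\gamma$ this equals the right side of (1). $\square$

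### A.4 Analyzing the covariance estimator

*Proof of Proposition A.4.* It suffices to show that, with the stated probability,
$$\Sigma\preceq\tfrac2\eta\hat\Sigma+\gamma I.\tag{6}$$
Indeed, the $k$-th eigenvalue of $\Sigma-\frac2\eta\hat\Sigma$ is at most $\lambda_k$ by monotonicity, and at most $\gamma$ by (6). Then (1) bounds the trace of $B$.

If $\gamma\ge\lambda_1$, then (6) always holds. Otherwise (1) forces $\eta^2m\ge512$, so it is enough to bound the failure probability by $e^{-\eta^2m/8}$.

Let $T=\{v:v^T\Sigma v=1,\ \gamma\|v\|^2\le1\}$ and $\psi(s)=\min\{s^2,1\}$. Define
$$Z=\sup_{v\in T}\Big[\mathbb E\,\psi(\langle g,v\rangle)-\frac1m\sum_j\psi(\langle g_j,v\rangle)\Big].$$
The function $\psi$ is $2$-Lipschitz, and $v^T(\Sigma+\gamma I)v\le2$ on $T$. With independent random signs $\sigma_j$, symmetrization, contraction and Cauchy–Schwarz give
$$\mathbb EZ\le4\,\mathbb E\sup_{v\in T}\Big\langle\frac1m\sum_j\sigma_jg_j,v\Big\rangle\le4\sqrt{\frac2m\sum_k\frac{\lambda_k}{\lambda_k+\gamma}}\le\frac\eta4 .$$
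The last step uses (1).

Changing one sample changes $Z$ by at most $1/m$, so $\Pr[Z>\eta/2]\le e^{-\eta^2m/8}$. If $Z\le\eta/2$, then $v^T\hat\Sigma v\ge\eta/2$ for all $v\in T$. Any other $v$ with $v^T\Sigma v=1$ has $\gamma\|v\|^2>1$. By homogeneity, (6) follows. $\square$

## B Deterministic Rounding

We build a list of $n^2$ vertices that contains a good one whatever the unseen directions are. The second half of the samples then selects from the list. The step directions in Claim I follow the idea, used in [BG17, Ban19], of dominating a quadratic form by its diagonal.

*Proof of Theorem 4.1.*

**Claim I.** *Given $N\succ0$ with $\mathrm{Tr}(N)=1$, one can deterministically find $x\in K$ with $|\mathrm{frac}(x)|\le2m$ and $(x-y)^TN(x-y)\le\frac12$.*

**Proof of Claim I.** Let
$$\Psi(x)=(x-y)^TN(x-y)+2\sum_iN_{ii}\,x_i(1-x_i).$$
Start at $x=y$, where $\Psi\le\frac12$. Suppose $F=\mathrm{frac}(x)$ has more than $2m$ elements. The matrix $(N_{ij}/\sqrt{N_{ii}N_{jj}})_{i,j\in F}$ is positive definite with trace $|F|$, so at most $|F|/2$ of its eigenvalues exceed $2$. Hence $h^TNh\le2\sum_iN_{ii}h_i^2$ on a subspace of $\mathbb R^F$ of dimension greater than $m$.

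Pick a nonzero $h$ in this subspace orthogonal to $g_1,\dots,g_m$. Then $\Psi$ is concave on the segment $K\cap(x+\mathbb Rh)$. One endpoint has no larger $\Psi$ and fewer fractional coordinates. Move there and repeat, at most $n$ times. $\square$

**Claim II.** *One can deterministically find $x_1,\dots,x_{n^2}\in K$, each with at most $2m$ fractional coordinates, such that the vectors $v_\ell=x_\ell-y$ satisfy $n^{-2}\sum_\ell v_\ell v_\ell^T\preceq2I$.*

**Proof of Claim II.** Let $S_0=0$. Obtain $x_\ell$ from Claim I with $N=e^{S_{\ell-1}}/\mathrm{Tr}(e^{S_{\ell-1}})$, and set $S_\ell=S_{\ell-1}+v_\ell v_\ell^T/n$. Note that $\|v_\ell\|^2\le n$ and that $e^X\preceq I+2X$ for $0\preceq X\preceq I$. The Golden–Thompson inequality $\mathrm{Tr}(e^{S+X})\le\mathrm{Tr}(e^Se^X)$ gives
$$\mathrm{Tr}(e^{S_\ell})\le\Big(1+\frac2nv_\ell^TNv_\ell\Big)\mathrm{Tr}(e^{S_{\ell-1}})\le\Big(1+\frac1n\Big)\mathrm{Tr}(e^{S_{\ell-1}}).$$
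Thus $\lambda_{\max}(S_{n^2})\le\ln n+n\le2n$, which is the claim. $\square$

Move each $x_\ell$ to a vertex $\tilde x_\ell$ of $K$ without changing its integral coordinates. To do so, repeatedly follow a direction supported on the fractional coordinates and orthogonal to $g_1,\dots,g_m$, until none exists. Then $\|\tilde x_\ell-x_\ell\|^2\le2m$.

Assume the event of Proposition A.4. By Claim II, some $\ell$ has $v_\ell^TBv_\ell\le2\,\mathrm{Tr}(B)\le\gamma m$. Since $\tilde x_\ell\in K$, for this $\ell$ we get
$$\mathrm{err}(\tilde x_\ell)\le(\tilde x_\ell-y)^TB(\tilde x_\ell-y)\le2\gamma m+2\gamma\cdot2m=6\gamma m .$$

Let $s_\ell$ be the $\lceil\eta m/4\rceil$-th largest of the numbers $\langle g_j,\tilde x_\ell-y\rangle^2$ for $m<j\le2m$. The algorithm outputs the candidate with the smallest $s_\ell$.

Condition on the first $m$ samples and write $e_\ell=\mathrm{err}(\tilde x_\ell)$. If $e_\ell=0$, then $s_\ell=0$ almost surely. Otherwise, the spread condition and Markov's inequality give
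$$\Pr\Big[\langle g,\tilde x_\ell-y\rangle^2\ge\frac\eta2e_\ell\Big]\ge\frac\eta2,\qquad\Pr\Big[\langle g,\tilde x_\ell-y\rangle^2>\frac8\eta e_\ell\Big]\le\frac\eta8 .$$
By Hoeffding's inequality, $\frac\eta2e_\ell\le s_\ell\le\frac8\eta e_\ell$ except with probability $2e^{-\eta^2m/32}$. If this holds for all $\ell$, the output has error at most $16\eta^{-2}\cdot6\gamma m$. A union bound over the $n^2$ candidates and the event of Proposition A.4 completes the proof. $\square$

## C The Taylor Remainder

Let $\Delta_s(x)$ be the actual change of the loss on a data point $s$, and let $g_s\sim\mathcal D$ be its rescaled gradient. Assume there are matrices $H_s\succeq0$, not depending on $c$, with
$$|\Delta_s(x)-\langle g_s,x-y\rangle|\le(x-y)^TH_s(x-y)\qquad\text{for all }x\in[0,1]^n.$$
Put $\kappa^2=\mathbb E_s\big(\mathrm{Tr}(H_s)+m\|H_s\|_{\mathrm{op}}\big)^2$, and let $s_1,\dots,s_m$ be the calibration points.

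**Corollary C.1.** *Under the hypotheses of Theorem 3.4, for any $\delta\in(0,1)$, with probability at least $1-\varepsilon_m-\delta$ every $x\in[0,1]^n$ with $\mathrm{cost}(x)\le m$ satisfies*
$$\mathbb E_s\,\Delta_s(x)^2\le\frac8{\eta m}\sum_{j=1}^m\Delta_{s_j}(x)^2+130\gamma m+O\Big(\frac{\kappa^2}{\eta\delta}\Big).$$

*Proof.* Let $R_s$ be the maximum of $(x-y)^TH_s(x-y)$ over points of cost at most $m$. Theorem A.3 gives
$$\Pr_c\big[R_s>4\,\mathrm{Tr}(H_s)+8\|H_s\|_{\mathrm{op}}(m+t)\big]\le e^{-t}.$$
Integrating the tail yields $\mathbb E_c\mathbb E_sR_s^2=O(\kappa^2)$. Since $c$ is independent of the samples, Markov's inequality shows that with probability at least $1-\delta$,
$$\mathbb E_sR_s^2+\frac1m\sum_jR_{s_j}^2=O(\kappa^2/\delta).$$
For every $x$ of cost at most $m$,
$$\mathbb E_s\Delta_s(x)^2\le2\,\mathrm{err}(x)+2\,\mathbb E_sR_s^2,\qquad\widehat{\mathrm{err}}(x)\le\frac2m\sum_j\big(\Delta_{s_j}(x)^2+R_{s_j}^2\big).$$
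Combining these with (2) proves the corollary. $\square$
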